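# A Cube-Root Law for the Gradient Error of Linear Interpolation Schemes on Quasi-Uniform High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard bound on the gradient error of a simplicial interpolant in dimension $d$ contains a factor $\sqrt d$ and the condition of a simplex. This paper asks how much of that dependence can be removed by any interpolant that is linear in the observed values. Let the nodes have fill distance $h\le 1/8$ in the unit ball, and let the underlying function have a $\gamma$-Lipschitz gradient. On every quasi-uniform node set, the least worst-case gradient error has order $\gamma(d^{1/3}h+\sqrt d\,h^2)$, with constants depending only on the mesh ratio. This order is attained by an interpolant whose predictions in the ball of radius $1/2$ are convex combinations of observations. For arbitrary nodes the same construction gives $O(\gamma(d^{3/8}h+\sqrt d\,h^2))$, with no condition number; whether $3/8$ is optimal remains open. The lower bound follows from a trade-off between value error and gradient error. It extends to the prediction of distributions by mixtures, even when the weights depend on the observations.

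**Keywords** interpolation · high dimension · gradient error · lower bound · convex combination

## 1 Introduction

Many methods for scattered data predict with a weighted sum of observations, where the weights depend only on the positions of the nodes. Delaunay interpolation, Shepard methods, and radial basis functions with a fixed kernel all have this form. When the weights are nonnegative and sum to one, the same formula can predict objects such as cumulative distribution functions (CDFs). Lux, Watson, Chang, Hong, and Cameron [9] use this property to model computer performance, and find that such interpolants compete with regression in moderately high dimension.

Their analysis rests on a gradient bound. Suppose $\nabla f$ is $\gamma$-Lipschitz and the affine function $\hat f$ interpolates $f$ at the vertices $x_0,\ldots,x_d$ of a simplex. Then [9, Lemma 3]

$$\|\nabla f(x_0)-\nabla\hat f\|\le \sqrt d\,\frac{\gamma k^2}{\sigma_d},\tag{1}$$

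where $k$ is the length of the longest edge at $x_0$ and $\sigma_d$ is the least singular value of the matrix of those edges. The right side of (1) is the coefficient of $\|z-x_0\|$ in their bound on $|f(z)-\hat f(z)|$. They suggest that similar bounds may hold for other interpolants built from convex combinations. This raises the question of how small the gradient error of such an interpolant can be.

Later work has mostly kept the simplex. Value error inside a simplex already had a sharp bound free of $d$ and $\sigma_d$, due to Waldron [13], and Cao, Wen, and Yuan [5] give sharp bounds for cases of extrapolation. The gradient bound (1) holds with an extra factor $1/2$ [2,6]. Gradient estimates on Delaunay meshes in arbitrary dimension depend on the thickness of the simplices [14]. None of these results limits what a different interpolant could achieve.

The closest results that cover all methods concern Lipschitz maps into Banach spaces. The worst-case loss in extending such a map from a subset of $\mathbb R^d$ is at least of order $d^{1/4}$ [10] and at most of order $\sqrt d$ [8]. For maps on Euclidean nets, Naor [12] proves a sharp trade-off between the Lipschitz constant of an approximation and its error on the net. Those results compare one Lipschitz constant with another. They do not determine the gradient error for smooth functions, which tends to zero as the nodes become dense.

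In this paper, $\|\cdot\|$ is the Euclidean norm, $B_r$ is the closed ball of radius $r$ about the origin, and $X=\{x_1,\ldots,x_n\}\subset B_1$ is the set of nodes. The *fill distance* is $h=\max_{z\in B_1}\operatorname{dist}(z,X)$. For $0<q\le1$, the nodes are *$q$-separated* if all pairwise distances are at least $q$. For $\rho\ge1$, they are *$\rho$-quasi-uniform* if they are $(h/\rho)$-separated. For example, every maximal $q$-separated subset of $B_1$ is $1$-quasi-uniform.

A *linear approximant* on $B_r$ is a rule

$$Lf(z)=\sum_{i=1}^n w_i(z)f(x_i),\qquad z\in B_r,$$

whose real weights may depend on $X$ in any way but not on $f$. It is a *linear interpolant* if $Lf=f$ at the nodes in $B_r$ for every $f$. It is *convex* at $z$ if $w(z)$ is a probability vector. Linearity here refers to the dependence on the observations, and $Lf$ need not be piecewise linear in $z$.

For $h\le1/8$ and functions with $\gamma$-Lipschitz gradient, the main results (Theorem 3) are the following.

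1. On every $\rho$-quasi-uniform set, the least worst-case gradient error of a linear interpolant has order $\gamma(d^{1/3}h+\sqrt d\,h^2)$, with constants depending only on $\rho$. The order is attained with weights that are convex on $B_{1/2}$.
2. On every node set, some linear interpolant that is convex on $B_{1/2}$ has gradient error $O(\gamma(d^{3/8}h+\sqrt d\,h^2))$. Thus $\sigma_d$ can always be removed, and $\sqrt d$ can be improved once $h$ is small.
3. On $\rho$-quasi-uniform sets with $\rho$ fixed, every linear approximant that keeps the $O(\gamma h^2)$ value error of Delaunay interpolation has worst-case gradient error at least of order $\gamma\sqrt d\,h$.

Sections 2 and 3 construct a regressor and an interpolant. Section 4 defines the error measures, and Section 5 proves the bounds. Section 6 treats CDF-valued data. Section 7 discusses the scope of the results, and Section 8 concludes.

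## 2 Multivariate Regression

The first model is a linear approximant that need not match the observations. Throughout Sections 2 and 3, the parameters $s$ and $R$ satisfy

$$0<s\le h\le R\le 1/8.\tag{2}$$

### 2.1 Delaunay Weights

For $y\in B_{1-h}$, let $v(y)$ minimize $\sum_i v_i\|x_i-y\|^2$ over the probability vectors with $\sum_i v_ix_i=y$. Lemma 3 shows that such vectors exist. Put

$$Df(y)=\sum_i v_i(y)f(x_i).$$

For nodes in general position this is the Delaunay interpolant (see [11]). Here and in Section 3.1, ties are broken by taking the minimizer of least Euclidean norm. The resulting maps are semialgebraic, hence measurable.

### 2.2 Smoothed Delaunay

Averaging over a ball is a standard device in the almost extension of Lipschitz maps [1,4] and in derivative-free optimization [2]. With $U$ uniform on $B_1$, define

$$Af(y)=\mathbb E\,Df(y+RU),\qquad y\in B_{1-2R}.$$

The boundary is handled by reflection. Let $P$ be the nearest point projection onto $B_{1-2R}$, and let $Nz=2Pz-z$. Both maps are $1$-Lipschitz. For $z\in B_{1+R}$, one has $\|z-Pz\|\le3R\le1-2R$, so $Nz\in B_{1-2R}$. The regressor is

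$$Qf(z)=2Af(Pz)-Af(Nz),\qquad z\in B_{1+R}.$$

It equals $A$ on $B_{1-2R}$, and so it is convex on $B_{3/4}$.

## 3 Multivariate Interpolation

The interpolant agrees with $Q$ away from the nodes. Near the nodes it mixes $Q$ with a local average, in a way that reproduces affine functions without introducing negative weights.

### 3.1 Local Weights

Let $Y=\{y_1,\ldots,y_m\}\subset\mathbb R^d$, and put

$$\delta(z)=\operatorname{dist}(z,Y),\qquad \lambda_m=\min\big\{\sqrt d,\sqrt{1+\ln m}\big\}.$$

For $y\in\mathbb R^d$, let $\alpha(y)$ be the probability vector minimizing

$$J_y(\alpha)=\sum_i\alpha_i\|y_i-y\|^2+\Big\|\sum_i\alpha_iy_i-y\Big\|^2.$$

This is the locality regularized least squares problem of Mueller, Murphy, and Tasissa [11], with a fixed parameter. Its solution is smoothed by a Gaussian perturbation, as in [3], at a scale proportional to the distance from the data, as in [7]. With $\xi$ a standard Gaussian vector and $z\notin Y$, define

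$$\omega(z,\sigma)=\mathbb E\,\alpha(z+\sigma\xi),\qquad \Psi(z,t)=\frac1t\int_t^{2t}\omega(z,\sigma)\,d\sigma,$$

$$a(z)=\Psi\big(z,\delta(z)/\lambda_m\big),\qquad b(z)=\sum_i a_i(z)y_i.$$

Lemma 5 gives an absolute constant $C_0\ge1$ with $\|b(z)-z\|\le C_0\delta(z)$.

### 3.2 Blended Interpolant

Join two nodes when their distance is less than $s$, and call the connected components *$s$-clusters*. Now let $\delta(z)=\operatorname{dist}(z,X)$. The open $(s/2)$-neighborhoods of the clusters are disjoint, and on each of them $\delta$ is the distance to that cluster. Applying Section 3.1 to each cluster defines $a(z)$ and $b(z)$ whenever $0<\delta(z)<s/2$, with zero weight on all other clusters.

Put $\tau=s/(4C_0)$. For $z\in B_1$ with $0<\delta(z)<s/2$, define

$$\theta(z)=\min\{1,\delta(z)/\tau\},\qquad \zeta(z)=b(z)+\frac{z-b(z)}{\theta(z)},$$

$$If(z)=(1-\theta(z))\sum_i a_i(z)f(x_i)+\theta(z)\,Qf(\zeta(z)).\tag{3}$$

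When $\delta(z)\ge\tau$, this formula reduces to $Qf(z)$. Set $If=Qf$ also where $\delta\ge s/2$, and set $If=f$ on $X$.

The point $\zeta$ is chosen so that

$$z=(1-\theta)b+\theta\zeta.\tag{4}$$

If $\theta<1$, then $\|\zeta-z\|\le\|\zeta-b\|\le C_0\tau\le s$, and otherwise $\zeta=z$. Hence $\zeta\in B_{1+R}$, and $\zeta\in B_{3/4}$ when $z\in B_{1/2}$. Therefore $I$ is a linear interpolant on $B_1$ that is convex on $B_{1/2}$.

For $s$-separated nodes, every cluster is a single point. In that case (3) interpolates linearly along rays from each node to a small sphere around it.

## 4 Measuring Error

Let $\mathcal F$ be the set of differentiable $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient. For a general Lipschitz constant $\gamma$, all errors are multiplied by $\gamma$. Every $f\in\mathcal F$ satisfies [9, Lemma 1]

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\|y-x\|^2.\tag{5}$$

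The *value error* and *gradient error* of $L$ on $B_r$ are

$$V_r(L)=\sup_{f\in\mathcal F}\ \sup_{B_r}|Lf-f|,\qquad G_r(L)=\sup_{f\in\mathcal F}\operatorname{Lip}(Lf-f;B_r).$$

When $Lf$ is Lipschitz on $B_r$, the Lipschitz constant of $Lf-f$ is the essential supremum of $\|\nabla Lf-\nabla f\|$ there. This definition allows for the kinks of a simplicial interpolant.

All multiples of an affine function belong to $\mathcal F$. Thus, for affine $f$, finite $V_r$ forces $Lf=f$, and finite $G_r$ forces $Lf-f$ to be constant.

Below, $C$ denotes an absolute constant that may change from line to line. The positive constants $c_\rho$ and $C_\rho$ depend only on $\rho$.

## 5 Theoretical Error Bounds

The lower bounds are proved on $B_{1/2}$, so they do not come from extrapolation near the boundary of $B_1$. The upper bounds hold on all of $B_1$.

### 5.1 Lower Bounds

Small gradient error forces the weights to vary slowly, while small value error forces them to follow the query point closely. The divergence theorem compares these two requirements. Estimating a trace through the variation of the weights is an idea from the lower bounds for Lipschitz extension [10,12].

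Define the bump function

$$\varphi(x)=\begin{cases}q^2/16-\|x\|^2/2,&\|x\|\le q/4,\\ (q/2-\|x\|)^2/2,&q/4\le\|x\|\le q/2,\\ 0,&\|x\|\ge q/2.\end{cases}$$

Its gradient is Lipschitz and has norm at most $q/4$. The eigenvalues of its Hessian lie in $[-1,1]$ almost everywhere.

**Lemma 1** Let $X$ be $q$-separated, let $L$ be a linear approximant on $B_{1/2}$, and let $G=G_{1/2}(L)$. Then $V_{1/2}(L)>0$ and $G\ge q/4$. If $G<\infty$, then the weights are Lipschitz on $B_{1/2}$, and almost everywhere there

$$\sum_i\|\nabla w_i\|\le 41\sqrt d\,G/q^2.$$

*Proof.* The open balls of radius $q/2$ about the nodes are disjoint, and none contains $B_{1/2}$. By connectedness, some $z_*\in B_{1/2}$ lies outside all of them. The function $f=\varphi(\cdot-z_*)$ vanishes on $X$, so $Lf=0$, while $f(z_*)>0$. The ball $B_{1/2}$ contains a segment of length $q/2$ starting at $z_*$, along which the slope of $f$ reaches $q/4$ in magnitude. This proves the first two claims.

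For any signs $\epsilon_i$, the function $\sum_i\epsilon_i\varphi(\cdot-x_i)$ belongs to $\mathcal F$, is $(q/4)$-Lipschitz, and equals $\epsilon_iq^2/16$ at $x_i$. Given $y,z\in B_{1/2}$, choose $\epsilon_i$ to be the sign of $w_i(y)-w_i(z)$. Then

$$\frac{q^2}{16}\sum_i|w_i(y)-w_i(z)|\le\Big(G+\frac q4\Big)\|y-z\|\le2G\|y-z\|.$$

Wherever all the weights are differentiable, it follows that $\sum_i|\langle\nabla w_i,u\rangle|\le32G\|u\|/q^2$ for every $u$. Averaging over a standard Gaussian $u$ gives

$$\sqrt{2/\pi}\,\sum_i\|\nabla w_i\|\le32\sqrt d\,G/q^2,$$

and $32\sqrt{\pi/2}<41$. □

**Lemma 2** Let $K(x)=e^{-\|x\|^2/2}$ and $H(x)=\operatorname{div}(xK(x))=(d-\|x\|^2)K(x)$. For a unit vector $u$, let $g_u(x)=\langle u,x\rangle K(x)$. Then, in operator norm,

$$\|\nabla^2g_u\|\le3,\qquad\|\nabla^2H\|\le9d.$$

*Proof.* Write $r=\|x\|$. Differentiation gives

$$\begin{aligned}
\nabla^2K&=(xx^t-\mathrm{Id})K,\\
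\nabla^2g_u&=\big(\langle u,x\rangle(xx^t-\mathrm{Id})-ux^t-xu^t\big)K,\\
\nabla^2(r^2K)&=\big((2-r^2)\mathrm{Id}+(r^2-4)xx^t\big)K.
\end{aligned}$$

The norms are at most $\max\{1,r^2\}K$, $(r^3+3r)K$, and $(2+5r^2+r^4)K$, respectively. Since $r^jK\le(j/e)^{j/2}$ for $j\ge1$, these are at most $1$, $3$, and $8$. Hence $\|\nabla^2H\|\le d+8\le9d$. □

**Theorem 1** Let $X\subset B_1$ be $q$-separated and let $L$ be a linear approximant on $B_{1/2}$. Write $V=V_{1/2}(L)$ and $G=G_{1/2}(L)$. Then

$$G\ge\frac{\sqrt d\,q^2}{41}\qquad\text{and}\qquad VG^2\ge\frac{d\,q^4}{75000}.\tag{6}$$

If $L$ is an interpolant and $h\le1/2$, then also

$$G\ge\frac1{54}\Big(\frac{d\,q^4}{h}\Big)^{1/3}.\tag{7}$$

*Proof.* Assume $G<\infty$. Then $\sum_iw_i(z)x_i-z$ is constant on $B_{1/2}$. Taking the divergence and using Lemma 1 gives

$$d=\sum_i\langle\nabla w_i,x_i\rangle\le41\sqrt d\,G/q^2,$$

which is the first inequality in (6). It implies the second when $V>1/30$, since $30\cdot41^2<75000$.

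Suppose $V\le1/30$, and put $r=\sqrt{30V}\in(0,1]$. Consider the Lipschitz vector field

$$\Phi(z)=\sum_iw_i(z)\,(z-x_i)\,K\Big(\frac{z-x_i}{r}\Big).$$

Almost everywhere on $B_{1/2}$,

$$\operatorname{div}\Phi(z)=\sum_iw_i(z)H\Big(\frac{z-x_i}r\Big)+\sum_i\langle\nabla w_i(z),z-x_i\rangle K\Big(\frac{z-x_i}r\Big).$$

For fixed $z$, the first sum is the prediction at $z$ for the function $x\mapsto H((z-x)/r)$. This function equals $d$ at $z$, and its gradient is $(9d/r^2)$-Lipschitz by Lemma 2. The first sum is therefore at least $d-9dV/r^2$. Since $\|x\|K(x/r)\le re^{-1/2}$, Lemma 1 bounds the magnitude of the second sum by $25r\sqrt d\,G/q^2$.

Similarly, for a unit vector $u$, the number $\langle u,\Phi(z)\rangle$ is the prediction at $z$ for $x\mapsto rg_u((z-x)/r)$. This function vanishes at $z$ and has a $(3/r)$-Lipschitz gradient. Hence $\|\Phi\|\le3V/r$ on $B_{1/2}$.

The ratio of surface area to volume for $B_{1/2}$ is $2d$. The divergence theorem now gives

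$$d-\frac{9dV}{r^2}-\frac{25r\sqrt d\,G}{q^2}\le\frac{6dV}r\le\frac{6dV}{r^2}.$$

Because $15V/r^2=1/2$, this yields $rG\ge\sqrt d\,q^2/50$. Squaring proves the second inequality in (6).

Finally, let $L$ interpolate and let $h\le1/2$. Each point of $B_{1/2}$ is within $h$ of a point of $B_{1/2-h}$, which is within $h$ of a node in $B_{1/2}$. The error vanishes at that node, so $V\le2hG$. Substituting into (6) proves (7), since $150000<54^3$. □

### 5.2 Upper Bounds

Assume (2) throughout this subsection. The first lemma is a weak form of the known value bound for Delaunay interpolation [13].

**Lemma 3** The weights $v(y)$ exist for all $y\in B_{1-h}$, and $V_{1-h}(D)\le2h^2$.

*Proof.* Suppose $y$ is outside the convex hull of the nodes within distance $2h$ of it. Then some unit vector $u$ satisfies $\langle x_i-y,u\rangle<0$ for all those nodes. However, there is a node $x_i$ within $h$ of $y+hu\in B_1$. It satisfies $\|x_i-y\|\le2h$ and $\langle x_i-y,u\rangle\ge0$, a contradiction.

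The minimization defining $v(y)$ is therefore feasible, with value at most $4h^2$. Summing (5) with weights $v_i(y)$ cancels the linear terms and gives the claim. □

**Lemma 4** The regressor $Q$ satisfies

$$V_{1+R}(Q)\le18R^2,\qquad G_{1+R}(Q)\le15R+6\sqrt d\,h^2/R.$$

*Proof.* Let $f\in\mathcal F$. On $B_{1-2R}$, write $e=Af-f=e_1+e_2$, where

$$e_1(y)=\mathbb E\,(Df-f)(y+RU),\qquad e_2(y)=\mathbb E f(y+RU)-f(y).$$

Then $|e_1|\le2h^2$, $|e_2|\le R^2/2$, and $\|\nabla e_2\|\le R$.

Let $\kappa_d$ be the volume of $B_1$. Two balls of radius $R$ whose centers are $t$ apart have a symmetric difference of relative volume at most $2\kappa_{d-1}t/(\kappa_dR)$. For $u$ uniform on the unit sphere, $2\kappa_{d-1}/\kappa_d=d\,\mathbb E|u_1|\le\sqrt d$. Consequently,

$$|e|\le3R^2,\qquad\operatorname{Lip}(e)\le R+2\sqrt d\,h^2/R.$$

Now $Qf-f=2e\circ P-e\circ N+e_3$, where $e_3=2f\circ P-f\circ N-f$. Since $Pz$ is the midpoint of $z$ and $Nz$, inequality (5) gives $|e_3(z)|\le\|z-Pz\|^2\le9R^2$. Almost everywhere,

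$$\nabla e_3(z)=2P'(z)^t\big(\nabla f(Pz)-\nabla f(Nz)\big)+\nabla f(Nz)-\nabla f(z),$$

which has norm at most $12R$. Adding the estimates proves the lemma. □

The important feature of the next lemma is that $\lambda_m$ is absent from the bound on the derivative of $b$.

**Lemma 5** In the setting of Section 3.1, $a$ is locally Lipschitz off $Y$. For $z\notin Y$,

$$\sum_ia_i(z)\|y_i-z\|^2\le C\delta(z)^2,\qquad\|b(z)-z\|\le C_0\delta(z).\tag{8}$$

If $\delta$ is differentiable at $z\notin Y$, then so are $a$ and $b$, and for every unit vector $u$,

$$\sum_i|\partial_ua_i(z)|\,\|y_i-z\|^2\le C\lambda_m\delta(z),\qquad\|\partial_ub(z)\|\le C.\tag{9}$$

*Proof.* Since $\alpha$ is bounded and measurable, $\omega$ and $\Psi$ are smooth for positive $\sigma$ and $t$. This gives the regularity claims. The estimates are proved in three steps.

*The unsmoothed barycenter.* Writing $p=\sum_i\alpha_iy_i$,

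$$J_y(\alpha)=\sum_i\alpha_i\|y_i\|^2+\|p\|^2-4\langle p,y\rangle+2\|y\|^2.$$

Let $\alpha,\alpha'$ be the minimizers at $y,y'$, with barycenters $p,p'$. Optimality of $\alpha$ gives

$$\sum_i(\alpha_i'-\alpha_i)\|y_i\|^2+\langle2p-4y,p'-p\rangle\ge0.$$

Adding the corresponding inequality for $\alpha'$ yields $\|p-p'\|^2\le2\langle y-y',p-p'\rangle$. Thus $y\mapsto p(y)$ is $2$-Lipschitz. For fixed $\sigma$, so is

$$z\mapsto\sum_i\omega_i(z,\sigma)y_i=\mathbb E\,p(z+\sigma\xi).\tag{10}$$

*A moment bound.* Fix $z\notin Y$, abbreviate $\delta=\delta(z)$, and number $Y$ so that $\|y_1-z\|=\delta$. Put $t=\delta/\lambda_m$ and let $t\le\sigma\le2t$. Define

$$S=\sum_i\alpha_i(z+\sigma\xi)\|y_i-z\|^2,\qquad M=\max_{i>1}\frac{|\langle\xi,y_i-y_1\rangle|}{\|y_i-y_1\|},$$

with $M=0$ if $m=1$. Note that $S\ge\delta^2$. At the minimizer, with $p=p(z+\sigma\xi)$,

$$J_{z+\sigma\xi}=S+\|p-z\|^2-4\sigma\langle\xi,p-z\rangle+2\sigma^2\|\xi\|^2.$$

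Comparison with the unit mass at $y_1$ gives

$$S\le2\delta^2+4\sigma\langle\xi,p-y_1\rangle\le2\delta^2+4\sigma M(\sqrt S+\delta)\le(2\delta+8\sigma M)\sqrt S.$$

The bounds $M\le\|\xi\|$ and $\Pr(M>r)\le2me^{-r^2/2}$ imply $\mathbb EM^4\le C\lambda_m^4$. Therefore

$$\mathbb ES^2\le C\delta^4.\tag{11}$$

For $\beta\in\mathbb R^m$, write $|\beta|_z=\sum_i|\beta_i|\,\|y_i-z\|^2$. By (11), $|\omega(z,\sigma)|_z\le C\delta^2$. Averaging over $\sigma$ proves the first inequality in (8). The second follows from Jensen's inequality.

*The derivatives.* Differentiating the Gaussian density gives

$$\partial_u\omega(z,\sigma)=\sigma^{-1}\mathbb E\big[\langle\xi,u\rangle\,\alpha(z+\sigma\xi)\big].$$

By (11) and the Cauchy–Schwarz inequality, $|\partial_u\omega(z,\sigma)|_z\le C\delta^2/\sigma\le C\lambda_m\delta$. The chain rule gives

$$\partial_ua(z)=\frac1t\int_t^{2t}\partial_u\omega(z,\sigma)\,d\sigma+\frac{\partial_u\delta}{\delta}\,\eta,\tag{12}$$

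where $\eta=2\omega(z,2t)-\omega(z,t)-\Psi(z,t)$. Since $|\eta|_z\le C\delta^2$ and $|\partial_u\delta|\le1$, the first inequality in (9) follows.

By (10), the integral in (12) contributes a vector of norm at most $2$ to $\partial_ub$. For the other term, $\sum_i\eta_i=0$ and $\|y_i-z\|\ge\delta$, so

$$\Big\|\sum_i\eta_iy_i\Big\|=\Big\|\sum_i\eta_i(y_i-z)\Big\|\le|\eta|_z/\delta\le C\delta.$$

This proves the second inequality in (9). □

**Theorem 2** Assume (2), and suppose every $s$-cluster has at most $m$ nodes. The linear interpolant $I$, which is convex on $B_{1/2}$, satisfies

$$V_1(I)\le CR^2,\qquad G_1(I)\le C\Big(\frac{\sqrt d\,h^2}R+\frac{R^2}s+\lambda_ms\Big).$$

*Proof.* Let $f\in\mathcal F$ and put $G_Q=G_{1+R}(Q)$. Where $\delta\ge\tau$, the interpolant equals $Q$ and Lemma 4 applies.

Fix $z\in B_1$ with $0<\delta(z)<\tau$. By Lemma 4, $Q$ reproduces affine functions, and by (4) so does $I$. Subtracting an affine function therefore leaves $If-f$ unchanged, so assume $f(z)=0$ and $\nabla f(z)=0$. Then $|f(x)|\le\|x-z\|^2/2$.

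Write $\ell=\sum_ia_if(x_i)$. Lemmas 4 and 5 give

$$|\ell(z)|\le C\delta^2,\qquad|Qf(\zeta(z))|\le18R^2+s^2/2\le19R^2.$$

Thus $|If(z)-f(z)|\le C\delta^2+19\theta R^2$. This proves the value bound, and shows that $If$ is continuous at the nodes.

Off the nodes, $If$ is locally Lipschitz. Suppose now that $z$ is also an interior point at which $If$ and $\delta$ are differentiable, and let $u$ be a unit vector. Differentiating (4) gives

$$\theta\,\partial_u\zeta=u-(1-\theta)\partial_ub-(\zeta-b)\partial_u\theta.$$

Here $|\partial_u\theta|\le1/\tau$ and $\|\zeta-b\|\le C_0\tau$. By (9), it follows that $\theta\|\partial_u\zeta\|\le C$ and $|\partial_u\ell|\le C\lambda_m\delta$.

On the part of $B_{1+R}$ within $2s$ of $z$, the function $Qf$ is $(G_Q+2s)$-Lipschitz. That set contains $\zeta(y)$ for all $y$ near $z$. Taking difference quotients in (3) gives

$$\begin{aligned}
|\partial_u(If-f)(z)|&\le|\partial_u\theta|\big(|\ell|+|Qf(\zeta)|\big)+|\partial_u\ell|+(G_Q+2s)\,\theta\|\partial_u\zeta\|\\
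&\le C\big(R^2/s+\lambda_ms+G_Q\big).
\end{aligned}$$

The set $\{\delta=\tau\}$ lies in finitely many spheres, so this bound holds almost everywhere in $B_1$. Since $If-f$ is continuous on $B_1$ and locally Lipschitz off a finite set, the same expression bounds its Lipschitz constant. Lemma 4 and $R\le R^2/s$ complete the proof. □

### 5.3 Dependence on Dimension

**Theorem 3** Let $X\subset B_1$ have fill distance $h\le1/8$.

(a) If $X$ is $\rho$-quasi-uniform, then every linear interpolant $L$ on $B_{1/2}$ satisfies

$$G_{1/2}(L)\ge c_\rho\big(d^{1/3}h+\sqrt d\,h^2\big),$$

and some linear interpolant $I$ on $B_1$ satisfies

$$G_1(I)\le C_\rho\big(d^{1/3}h+\sqrt d\,h^2\big).$$

For the upper bound it suffices that every $(h/\rho)$-cluster have at most $\exp(d^{2/3})$ nodes.

(b) With no separation assumption, some linear interpolant $I$ on $B_1$ satisfies

$$G_1(I)\le C\big(d^{3/8}h+\sqrt d\,h^2\big).$$

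(c) With no separation assumption, some linear interpolant $I$ on $B_1$ satisfies $V_1(I)\le Ch^2$ and $G_1(I)\le C\sqrt d\,h$. If $X$ is $\rho$-quasi-uniform, then every linear approximant with $V_{1/2}(L)\le\mu h^2$ has $G_{1/2}(L)\ge c_\rho\sqrt{d/\mu}\,h$.

In each part, $I$ can be taken convex on $B_{1/2}$.

*Proof.* The lower bounds follow from Theorem 1 with $q=h/\rho$. The upper bounds follow from Theorem 2 with these parameters:

- For (a), take $s=h/\rho$ and $R=\min\{d^{1/6}h,1/8\}$. Here $\lambda_m\le\sqrt2\,d^{1/3}$, and quasi-uniform nodes have $m=1$.
- For (b), take $s=d^{-1/8}h$ and $R=\min\{d^{1/8}h,1/8\}$, and use $\lambda_m\le\sqrt d$.
- For (c), take $s=R=h$, and use $\lambda_m\le\sqrt d$. □

The exponent $1/3$ balances two costs. Averaging at radius $R$ lowers the effect of the discrete nodes on the gradient to $\sqrt d\,h^2/R$. It also shifts the values by about $R^2$, and an interpolant must undo that shift within distance about $h$. The costs agree at $R=d^{1/6}h$. Theorem 1 shows that no choice of weights, including negative ones, avoids this balance on quasi-uniform nodes.

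## 6 Distribution-Valued Data

For real-valued data, a nonlinear interpolant avoids the dimension factor. The following standard observation makes this precise.

**Lemma 6** Let $h\le1/8$. If $f,g\in\mathcal F$ agree on $X$, then $\|\nabla f-\nabla g\|\le9h$ on $B_1$.

*Proof.* The function $e=(f-g)/2$ belongs to $\mathcal F$ and vanishes on $X$. By Lemma 3, $|e|\le2h^2$ on $B_{1-h}$. For $y\in B_{1-2h}$ and a unit vector $u$, inequality (5) gives

$$2h\langle\nabla e(y),u\rangle\le e(y+hu)-e(y-hu)+h^2\le5h^2.$$

Every point of $B_1$ is within $2h$ of such a point $y$. Hence $\|\nabla e\|\le9h/2$ on $B_1$. □

One might therefore hope to improve the CDF predictions of [9] by adapting the mixture weights to the observations. In the worst case this does not help.

Call a family of CDFs $(F_x)_{x\in B_1}$ *$\gamma$-smooth* if each function $x\mapsto F_x(t)$ is the restriction of a member of $\gamma\mathcal F$. A *mixture interpolant* is a family

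$$\hat F_z=\sum_iw_i(z)F_{x_i},\qquad z\in B_{1/2},$$

where each $w(z)$ is a probability vector and $\hat F=F$ at the nodes in $B_{1/2}$. Its gradient error is the Lipschitz constant of $z\mapsto\hat F_z-F_z$ on $B_{1/2}$ in the Kolmogorov–Smirnov (supremum) norm.

The proof below stores many scalar test functions in one family of CDFs. This adapts the usual passage between linear and vector-valued extension problems (compare [12, Proposition 6]).

**Theorem 4** Let $X$ be $\rho$-quasi-uniform with $h\le1/8$. There are a number $\gamma>0$, depending on $X$, and a $\gamma$-smooth family $F$ of absolutely continuous CDFs such that every mixture interpolant has gradient error at least

$$c_\rho\gamma\big(d^{1/3}h+\sqrt d\,h^2\big),$$

even if its weights are chosen with full knowledge of $F$. Conversely, for every $\gamma>0$ and every $\gamma$-smooth family, the weights from Theorem 3(a) give gradient error at most $C_\rho\gamma(d^{1/3}h+\sqrt d\,h^2)$.

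*Proof.* The upper bound is Theorem 3(a) applied to $x\mapsto F_x(t)$ for each $t$.

For the lower bound, put $q=h/\rho$ and $\varepsilon=q^2/(64n)$. By Lemma 3, $X$ contains $d+1$ affinely independent nodes. Let $\Pi f$ be the affine interpolant of $f$ at those nodes, and let $\mathcal K=\{f-\Pi f:f\in\mathcal F\}\subset\mathcal F$. In this definition one may take $f(0)=0$ and $\nabla f(0)=0$, so $\mathcal K$ is bounded in $C^1(B_1)$. It is precompact there by the Arzelà–Ascoli theorem.

Choose $f_1,\ldots,f_\nu\in\mathcal F$ so that each member of $\mathcal K$ is within $\varepsilon$ of some $f_j$ on $B_1$, in both value and gradient. Include in this list all the bumps $\varphi(\cdot-x_i)$, and the bump $\varphi(\cdot-z_*)$ from Lemma 1.

Let $T_j$ be the symmetric tent function of height one on $[(j-1)/\nu,j/\nu]$. Put $\gamma=(2\nu\max_j\sup_{B_1}|f_j|)^{-1}$ and

$$F_x(t)=t+\gamma\sum_jf_j(x)T_j(t),\qquad0\le t\le1,$$

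extended by $0$ for $t<0$ and by $1$ for $t>1$. The tents have slopes $\pm2\nu$ and supports with disjoint interiors. Thus $F$ is a $\gamma$-smooth family of absolutely continuous CDFs.

Suppose a mixture interpolant has gradient error $\gamma E<\infty$, and let $L$ be the linear approximant with the same weights. Evaluating at the peak of $T_j$ shows that $Lf_j-f_j$ is $E$-Lipschitz on $B_{1/2}$ and vanishes at the nodes there. As in Lemma 1, the bump at $z_*$ gives $E\ge q/4$. The bumps at the nodes then show that $L$ is an interpolant and that $\operatorname{Lip}(w_i)\le32E/q^2$. For every $g\in\mathcal K$,

$$\operatorname{Lip}(Lg-g;B_{1/2})\le E+\varepsilon+32n\varepsilon E/q^2\le2E.$$

Hence $f\mapsto\Pi f+L(f-\Pi f)$ is a linear interpolant on $B_{1/2}$ with gradient error at most $2E$. Theorem 3(a) gives the result. □

The obstruction comes from predicting with mixtures. By Lemma 6, any $\gamma$-smooth family of CDFs that matches all the observations has gradient error at most $9\gamma h$.

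## 7 Discussion

Table 1 collects the results for dense nodes. Its regression entry is Lemma 4 with $R=\min\{d^{1/4}h,1/8\}$. On quasi-uniform nodes in this range, requiring a linear method to match the observations increases its best gradient error by a factor at least of order $d^{1/12}$, even though the observations are exact.

| Method | Nodes | Gradient error divided by $\gamma h$ |
|---|---|---|
| Nonlinear interpolant (Lemma 6) | arbitrary | at most $9$ |
| Linear regressor $Q$ | arbitrary | $O(d^{1/4})$ |
| Best linear interpolant | quasi-uniform | $\Theta(d^{1/3})$ |
| Best convex linear interpolant | quasi-uniform | $\Theta(d^{1/3})$ |
| Best convex linear interpolant | arbitrary | $O(d^{3/8})$ |
| Best linear method with value error $O(\gamma h^2)$ | quasi-uniform | $\Theta(d^{1/2})$ |

**Table 1** Worst-case gradient errors on $B_{1/2}$ for $h\le\min\{1/8,d^{-1/4}\}$ and fixed $\rho$.

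The term $d^{1/3}h$ dominates only when $h\le d^{-1/6}$. Since $n\ge h^{-d}$ by comparison of volumes, this requires very many nodes. For sparse data the relevant statement is the first inequality in (6), which needs no assumption on $h$. When the separation has order one, every linear approximant has worst-case gradient error at least of order $\gamma\sqrt d$. The factor $\sqrt d$ in (1) cannot then be improved by changing the weights.

The separation hypothesis cannot be dropped from the lower bounds. Consider multilinear interpolation on a grid of spacing $\Delta$. For $z$ inside a cell, let $Z$ be the random vertex of that cell with independent coordinates and mean $z$. The $j$th partial derivative of the interpolant is the expected difference quotient along the $j$th edge at $Z$. By (5), it differs from $\mathbb E\,\partial_jf(Z)$ by at most $\Delta/2$ for $f\in\mathcal F$. Since $\mathbb E\|Z-z\|\le\Delta\sqrt d/2$, the gradient error is at most $\Delta\sqrt d$, which is twice the fill distance of the grid. In high dimension, a grid can thus be much better for linear interpolation than any quasi-uniform set of comparable fill distance.

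Two questions are left open. For the worst node set with a given small fill distance, the exponent lies between $1/3$ and $3/8$, and this paper does not determine it. Also, the weights of $I$ are defined by integrals, and no efficient algorithm attaining the uniform gradient bounds is claimed.

## 8 Conclusion

For functions with $\gamma$-Lipschitz gradient and nodes with fill distance $h\le1/8$ in the unit ball, this paper establishes: 1) the optimal order $\gamma(d^{1/3}h+\sqrt d\,h^2)$ for the gradient error of linear interpolants on quasi-uniform nodes (Section 5); 2) an upper bound with $d^{3/8}$ in place of $d^{1/3}$ for arbitrary nodes (Section 5); and 3) the same optimal worst-case order as in 1) for mixtures of observed CDFs with freely chosen weights, on quasi-uniform nodes and in $B_{1/2}$ (Section 6). On quasi-uniform nodes and in that inner ball, convex combinations are as good as any linear interpolant, up to a factor depending only on the mesh ratio.

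## References

1. Begun, B.: A remark on almost extensions of Lipschitz functions. Israel Journal of Mathematics **109**, 151–155 (1999)
2. Berahas, A.S., Cao, L., Choromanski, K., Scheinberg, K.: A theoretical and empirical comparison of gradient approximations in derivative-free optimization. Foundations of Computational Mathematics **22**, 507–560 (2022)
3. Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.P., Bach, F.: Learning with differentiable perturbed optimizers. In: Advances in Neural Information Processing Systems, vol. 33 (2020)
4. Bourgain, J.: Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms. In: Geometrical Aspects of Functional Analysis, Lecture Notes in Mathematics, vol. 1267, pp. 157–167. Springer (1987)
5. Cao, L., Wen, Z., Yuan, Y.: Some sharp error bounds for multivariate linear interpolation and extrapolation. arXiv:2209.12606 (2022)
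6. Chang, T., Gillette, A., Maulik, R.: Leveraging interpolation models and error bounds for verifiable scientific machine learning. arXiv:2404.03586 (2024)
7. Johnson, W.B., Lindenstrauss, J., Schechtman, G.: Extensions of Lipschitz maps into Banach spaces. Israel Journal of Mathematics **54**, 129–138 (1986)
8. Lee, J.R., Naor, A.: Extending Lipschitz functions via random metric partitions. Inventiones Mathematicae **160**, 59–95 (2005)
9. Lux, T.C.H., Watson, L.T., Chang, T.H., Hong, Y., Cameron, K.: Interpolation of sparse high-dimensional data. Numerical Algorithms **88**, 281–313 (2021)
10. Mendel, M., Naor, A.: Spectral calculus and Lipschitz extension for barycentric metric spaces. Analysis and Geometry in Metric Spaces **1**, 163–199 (2013)
11. Mueller, M., Murphy, J.M., Tasissa, A.: Locality regularized reconstruction: structured sparsity and Delaunay triangulations. arXiv:2405.00837 (2024)
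12. Naor, A.: Impossibility of almost extension. Advances in Mathematics **384** (2021). arXiv:2009.11373
13. Waldron, S.: The error in linear interpolation at the vertices of a simplex. SIAM Journal on Numerical Analysis **35**(3), 1191–1200 (1998)
14. Williams, D.M., Wintraecken, M.: Error estimates for the interpolation and approximation of gradients and vector fields on protected Delaunay meshes in $\mathbb R^d$. arXiv:2505.18987 (2025)
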